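# When Is Exact Inference Possible in Difference-in-Differences with Few Treated Clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few treated units, Difference-in-Differences (DID) inference often borrows the error distribution from the controls and rescales it with a parametric model. We ask whether any test can have rejection probability exactly $\alpha$ when the scale parameters, the time effects and the error density are unknown. For analytic scalar models that nest homoskedasticity, an exact test of no effect with nontrivial power exists if and only if the *log scales* satisfy a DID identity involving a treated unit. In the cluster-size model of Ferman and Pinto, and in its matrix version, every exact test has power $\alpha$ unless a treated unit has the same size as another unit. If all sizes differ, the only exact test ignores the data. For the scalar cluster-size model with bounded size ratios, we construct a randomized test of a sharp null whose null rejection probability always lies between $\alpha-\exp(-N_0/\log^4N_0)$ and $\alpha$, where $N_0$ is the number of controls. It keeps the limiting power of a given asymptotically exact test, provided that test converges and the control sizes have a nondegenerate limit. Such accuracy is impossible for powerful tests that only use an aggregate of two or more treated units with unshared sizes.

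## 1 Introduction

When only a few units are treated, the error of a DID estimator does not vanish, and its distribution has to be learned from other units. Conley and Taber (2011) do this under identically distributed errors. Ferman and Pinto (2019) let the scale of the errors depend on cluster size through unknown parameters. Alvarez and Ferman (2023) extend both methods to staggered adoption, matrix-valued scales and uniform bands. These methods are justified as the number of controls grows, although applications often have a few dozen.

With identically distributed errors, permutation tests of a sharp null are exact in every sample size. Alvarez, Ferman and Wüthrich (2025) note that the modification which makes the Conley–Taber method valid in finite samples gives no such guarantee for the Ferman–Pinto method. This leaves open whether some other construction is exact. Nuisance parameters alone do not preclude one: Scheffé (1943) gives exact tests for the normal Behrens–Fisher problem, and Lei and Bickel (2021) give exact distribution-free tests for linear models with exchangeable errors.

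In this paper, we settle the question over all tests, randomized or not. We call a test *exact* if its null rejection probability equals $\alpha$ at every value of the nuisance parameters. We give a condition on a smooth scale model under which no exact test responds to the treatment effects (Theorem 1). For analytic scalar models nesting homoskedasticity, this yields a necessary and sufficient condition (Theorem 2). The leading models of Ferman and Pinto (2019) and Alvarez and Ferman (2023) fall on the negative side, except when a treated unit's size is matched exactly.

We then ask how close to exact a useful test can be in the scalar cluster-size model. For a sharp null and bounded size ratios, the error can be almost exponentially small, uniformly over error densities (Theorem 3). Tests that only use an aggregate of several treated units with unshared sizes must have error at least of order $N^{-4}$ if they are to detect effects in directions common to two of them (Theorem 4).

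Our negative results differ from those of Bahadur and Savage (1956), in which null and alternative cannot be told apart. Here they can, and conservative tests remain available. One may maximize a $p$-value over the nuisance parameters (Berger and Boos, 1994; Dufour, 2006), or assume normality and bound the variance ratios (Hagemann, 2020; Lau and Li, 2025). The closest antecedent in spirit is Linnik (1968), who rules out sufficiently regular exact tests based on the sufficient statistics in the normal Behrens–Fisher problem. We leave the error density free and impose no regularity on the test.

## 2 Setting

Outcomes are $y_{i,t}=\mu_i+\gamma_t+a_{i,t}+\eta_{i,t}$. Units $1,\dots,N_1$ are treated, possibly at different dates, and the other $N_0=N-N_1$ are never treated. Treatment effects $a_{i,t}$, adoption dates and cluster sizes $Z_i$ are fixed.

Let $Y_i\in\mathbb R^d$ collect contrasts of $y_{i,t}$ over time. The contrasts are the same for all units and remove $\mu_i$. Let $\gamma$ and $a_i$ be the corresponding contrasts of the time and treatment effects. For a control, $a_i=0$. For a treated unit, $a_i$ ranges over a nonzero subspace determined by its adoption date. The target and its DID estimator are
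$$\bar a=\sum_{j\le N_1}M_ja_j,\qquad \sum_{j\le N_1}M_j\Big(Y_j-\frac1{N_0}\sum_{i>N_1}Y_i\Big),$$
for known matrices $M_j$.

**Assumption 1** (Scale model). We observe
$$Y_i=\gamma+a_i+H_i(\delta)\xi_i,\qquad i=1,\dots,N.$$
The vector $\gamma\in\mathbb R^d$ is unknown, and $\delta$ is an unknown point of an open Euclidean set $\Delta$. Each $H_i$ is a known smooth function with values in the invertible matrices. The $\xi_i$ are iid with law $F$, which has a density, mean zero and finite second moments, and is otherwise unknown.

With one treated unit, this is the model of Alvarez and Ferman (2023, Assumption 3), with smooth scales and an error density. With several, it implies their assumption whenever the model is *scalar*, meaning that $H_i=\sigma_i(\delta)I$ with $\sigma_i>0$.

**Example 1** (Ferman and Pinto). $\sigma_i^2=\delta_0+\delta_1/Z_i$, with $\delta_0,\delta_1>0$.

**Example 2** (Alvarez and Ferman). $H_i=(\Lambda_0+\Lambda_1/Z_i)^{1/2}$, with $\Lambda_0,\Lambda_1$ positive definite.

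**Example 3** (Power law). $\sigma_i=Z_i^{-\delta}$, with $\delta\in\mathbb R$.

A test is a measurable function $\phi(Y_1,\dots,Y_N)\in[0,1]$ giving the probability of rejection. Fix $\alpha\in(0,1)$. The test is *exact* if $\mathbb E\phi=\alpha$ for all $(\gamma,\delta,F)$ when $a=0$. Other sharp nulls reduce to this one by subtracting the hypothesized effects.

## 3 Exact inference

Fix $\delta$ and a direction in the parameter space. Let $\dot H_i$ be the derivative in that direction, and put $X_i=H_i^{-1}\dot H_i$. Consider the following condition on a unit $j$.

**(I)** For all $i,k\ne j$ and all $l$, the matrix $H_j-H_k$ is invertible, and $X_j-X_k$ has no eigenvalue in common with $X_i-X_l$.

We call $j$ *isolated* if, for a dense set of $\delta\in\Delta$, (I) holds in some direction.

**Theorem 1.** *Suppose Assumption 1 holds and $\phi$ is exact. Replace the outcomes of any set of isolated units by independent random vectors with arbitrary densities, while the other units follow the null model. Then still $\mathbb E\phi=\alpha$, for all $(\gamma,\delta,F)$. In particular:*

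*(a) if all treated units are isolated, $\phi$ has power $\alpha$ against every vector of effects;*

*(b) if all units are isolated, $\phi=\alpha$ almost everywhere.*

**Proof.** See Appendix B.1. ∎

Part (b) says that the whole data vector is boundedly complete, although all units share one error law and $\delta$ may be a single number. For scalar models, Theorem 1 has a converse.

**Theorem 2.** *Suppose Assumption 1 holds with a scalar model, $\Delta$ is connected, and the $\sigma_i$ are real-analytic. Suppose also that all ratios $\sigma_i/\sigma_k$ tend to one along some sequence in $\Delta$. An exact test whose power is not identically $\alpha$ exists if and only if there are a treated unit $j$, units $i,k\neq j$ and a unit $l$ such that*
$$\log\sigma_j(\delta)-\log\sigma_i(\delta)=\log\sigma_k(\delta)-\log\sigma_l(\delta)\quad\text{for all }\delta\in\Delta.\tag{1}$$

**Proof.** See Appendix B.2. ∎

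Indices may coincide, so (1) includes exact matching, $\sigma_j\equiv\sigma_k$. In the cluster-size models, matching is the only possibility.

**Corollary 1.** *In Examples 1 and 2, suppose no treated unit has the same size as another unit.*

*(a) Every exact test has power $\alpha$ against every vector of effects.*

*(b) A confidence set for $\bar a$ with coverage exactly $1-\alpha$ at all parameter values contains each attainable value of the target with probability $1-\alpha$, whatever the truth.*

*(c) If all $N$ sizes differ, the only exact test is $\phi=\alpha$ almost everywhere.*

**Proof.** See Appendix A. ∎

**Remark 1.** When (1) holds with many controls of each type, exactness has no cost in the limit. Let $N_1=1$ and let $l$ be a control. Take disjoint sets of controls: a group $G_0$ with scale $\sigma_i$, groups $G_1,\dots,G_B$ with scale $\sigma_l$, and single units $k_1,\dots,k_B$ with scale $\sigma_k$. Each group has $m\ge2$ members, mean $\bar Y_b$ and root mean squared deviation $s_b$. By (1), the variables
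$$|Y_1-a_1-\bar Y_0|_\infty/s_0,\qquad |Y_{k_b}-\bar Y_b|_\infty/s_b\quad(b=1,\dots,B)$$
are iid and continuous. Ranking the first among the others gives a band for $a_1$ with coverage exactly $1-\alpha$ when $\alpha(B+1)$ is an integer. As $m,B\to\infty$, it converges to the constant-width band that uses the true $(\gamma,\delta,F)$, provided the relevant quantile is unique.

**Example 3 (continued).** Identity (1) reads $Z_jZ_l=Z_iZ_k$. Suppose there are many controls of each of the sizes 100, 200 and 300. A single treated cluster of size 600 admits the exact band of Remark 1. If its size is 601, every exact test has power $\alpha$.

**Remark 2.** All three unknowns matter. In a scalar model with $d=1$ and $\delta$ known, dividing by $\sigma_i$ gives the setting of Lei and Bickel (2021). If $\gamma$ is known, the signs of $Y_i-\gamma$ are iid under the null. If $F$ is known to be symmetric, the sign of $Y_j-Y_k$ is a fair coin. On the other hand, $\Delta$ may be arbitrarily small in Theorem 1, so approximate knowledge of $\delta$ does not help.

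**Remark 3.** Theorem 1 does not require $N_1$ to be small. Part (b) also applies to tests on the slopes of a fixed-design regression with an unknown intercept and errors $\sigma_i(\delta)\xi_i$, since fixing the slopes gives Assumption 1.

## 4 Nearly exact inference

We now work in Example 1. Fix $d$, $N_1$ and the treated sizes. Split the controls into two halves, and let $\tilde\phi$ be any test computed from the treated units and the first half.

**Theorem 3.** *In Example 1, suppose all sizes lie in a fixed interval $[\underline z,\bar z]\subset(0,\infty)$. There is a randomized test $\phi$ of $a=0$ with the following properties.*

*(a) For every $N_0\ge2$, all control sizes and all $(\gamma,\delta,F)$, under the null,*
$$\alpha-\exp(-N_0/\log^4N_0)\le\mathbb E\phi\le\alpha.$$

*(b) Fix $(\gamma,\delta,F)$ and let $N_0\to\infty$. Suppose the empirical law of the sizes in the second half converges to a nondegenerate law. Suppose $\tilde\phi$, as a function of the treated outcomes, converges in probability in $L^1_{\rm loc}$ to a nonrandom function $\chi$ whose null mean is $\alpha$. Then $\mathbb E|\phi-\chi|\to0$ under every fixed vector of effects.*

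**Proof.** See Appendix B.3. ∎

For instance, $\tilde\phi$ may be the test obtained from the band of Alvarez and Ferman (2023). Under their conditions, and with a unique limiting critical value, $\chi$ is the test that uses the true error distribution. Part (a) needs no uniform bound on the moments or smoothness of $F$.

The construction removes the bias caused by estimating $(\gamma,\delta)$ to an order that grows with $N_0$. It is related in spirit to the higher-order corrections of Robins et al. (2008). It is an existence result, and we do not propose it for small samples.

This test uses each treated outcome separately, which a sharp null permits. With heterogeneous effects, a hypothesis on $\bar a$ does not specify the $a_j$. The bands of Alvarez and Ferman (2023) therefore use the treated outcomes only through $\sum_jM_jY_j$. Such procedures cannot be as accurate.

**Theorem 4.** *In Example 1, suppose treated units 1 and 2 each have a size shared by no other unit. Let $\phi$ depend on the treated outcomes only through $\sum_jM_jY_j$. Suppose $|\mathbb E\phi-\alpha|\le\eta$ for all $(\gamma,\delta,F)$ when $a=0$. Then, whenever $\bar a$ lies in the ranges of both $M_1$ and $M_2$,*
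$$|\mathbb E\phi-\alpha|\le33N^4\eta\qquad\text{for all }(\gamma,\delta,F).$$

**Proof.** See Appendix B.4. ∎

For a scalar target to which both units contribute, the range condition always holds. We do not know whether the exponent 4 is sharp.

## A Parametric models for examples

We show that a unit $j$ with an unshared size is isolated in Examples 1 and 2.

In Example 1, differentiate with respect to $\delta_1$. Then $X_i=x_iI$, where
$$x_i=\frac1{2(\delta_0Z_i+\delta_1)}.\tag{2}$$
For $i,k\ne j$, the rational function $\delta_1\mapsto x_j+x_l-x_i-x_k$ has a pole at $-\delta_0Z_j$, so it has finitely many zeros. Also $\sigma_j\ne\sigma_k$. Hence (I) holds on a dense set.

In Example 2, use the direction $\dot\Lambda_0=0$, $\dot\Lambda_1=I$. Condition (I) says that a finite product of determinants and of resultants of characteristic polynomials is nonzero. This product is real-analytic on the convex parameter set. By the previous paragraph, it is nonzero at some $(\delta_0I,\delta_1I)$. It is therefore nonzero on a dense set.

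Parts (a) and (c) of Corollary 1 now follow from Theorem 1. For (b), let $\mathcal C$ be the confidence set and let $a^0$ be a vector of effects with target $\bar a^0$. The test that rejects when $\bar a^0\notin\mathcal C(Y+a^0)$ is exact. Apply (a) to it. ∎

## B Proofs of main results

We use two facts throughout. First, since $F$ has a density, the law of the data is continuous in total variation in $(\gamma,\delta,a)$.

Second, every law with a density is a total-variation limit of laws allowed by Assumption 1: truncate it, and add a distant bump of small mass to restore mean zero. Bounds on null rejection probabilities therefore extend to all $F$ with a density.

### B.1 Proof of Theorem 1

The following lemma is an elementary relative of the uniqueness arguments of Holmgren and of Bony (1969). In this subsection, "distribution" means generalized function.

**Lemma 1.** *Let $T_1,\dots,T_m$ be distributions on an open Euclidean set $\Omega$, with $V_rT_r=0$ for smooth real vector fields $V_r$. Let $S$ be the support of $T=\sum_rT_r$. For each $\zeta\in S$ there is an $r$ such that $\zeta\in\operatorname{supp}T_r$ and $V_rh(\zeta)=0$ for every smooth real $h$ vanishing on $S$.*

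**Proof.** Suppose not. Discard the $T_r$ that vanish near $\zeta$. For each remaining $r$, choose $h_r$ vanishing on $S$ with $V_rh_r(\zeta)\ne0$. A generic linear combination $h$ has $V_rh(\zeta)\ne0$ for all these $r$.

Let $\beta$ be smooth, compactly supported and equal to one near zero. Since $h=0$ on $S$, every test function $\varphi$ satisfies
$$\langle T,\varphi\rangle=\langle T,\varphi\,\beta(h/\epsilon)\rangle.$$
Fix $r$. Near $\zeta$, choose coordinates $(h,w)$ with $V_rw=0$. In these coordinates $T_r$ is a distribution $T_r^0$ in $w$ alone. For $\varphi$ supported near $\zeta$, and with $J$ the Jacobian,
$$\langle T_r,\varphi\,\beta(h/\epsilon)\rangle=\Big\langle T_r^0,\int\varphi(h,\cdot)J(h,\cdot)\beta(h/\epsilon)\,dh\Big\rangle=O(\epsilon),$$
because the integral and each of its $w$-derivatives are $O(\epsilon)$. Thus $T=0$ near $\zeta$, a contradiction. ∎

**Step 1: a functional equation.** Put $f=\phi-\alpha$. For a permutation $\pi$ of the units and $u=(u_1,\dots,u_N)$, define
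$$f_\pi(u,\gamma,\delta)=f(y),\qquad y_{\pi(b)}=\gamma+H_{\pi(b)}(\delta)u_b.$$
We use the standard completeness argument for order statistics (Halmos, 1946; Hoeffding, 1977). Let $F$ be a mixture of densities $w_1,\dots,w_N$. Then $\mathbb Ef$ is a homogeneous polynomial in the mixture weights. It vanishes on the simplex, hence identically. The coefficient of the product of the weights is
$$\int\sum_\pi f_\pi(u,\gamma,\delta)\prod_bw_b(u_b)\,du.$$
Product densities span a dense subspace of $L^1$, so
$$\sum_\pi f_\pi=0\quad\text{for almost every }u,\text{ at each }(\gamma,\delta).\tag{3}$$

**Step 2: two equations for each term.** Let $j$ be isolated. Take a point and a direction at which (I) holds. Restrict $\delta$ to an open segment in that direction, with coordinate $\tau$, short enough that (I) holds throughout.

The function $f_\pi$ is constant along any curve that keeps $y$ fixed. Hence, in the sense of distributions,
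$$\Big(\nabla_\gamma-\sum_b(H_{\pi(b)}^{-1})'\nabla_{u_b}\Big)f_\pi=0,\qquad\Big(\partial_\tau-\sum_b(X_{\pi(b)}u_b)\cdot\nabla_{u_b}\Big)f_\pi=0.$$
Take the Fourier transform of the bounded function $f_\pi$ in $(u,\gamma)$, with dual variables $(t,\omega)$. Multiply it by $\prod_i\det H_i$ and call the result $T_\pi(t,\omega,\tau)$. The first equation gives
$$\operatorname{supp}T_\pi\subset\Big\{\omega=\sum_b(H_{\pi(b)}^{-1})'t_b\Big\}.\tag{4}$$
The transform of the second has the zero-order term $\sum_i\operatorname{tr}X_i$, which the determinant factor removes. It gives
$$V_\pi T_\pi=0,\qquad V_\pi=\partial_\tau+\sum_b(X_{\pi(b)}'t_b)\cdot\nabla_{t_b}.$$

**Step 3: the support.** By (3),
$$T:=\sum_{\pi(j)=j}T_\pi=-\sum_{\rho(j)\ne j}T_\rho.$$
We claim that $T$ vanishes on $\Omega=\{t_j\ne0\}$. Suppose its support $S$ in $\Omega$ is nonempty.

Let $S_\pi$ be the set of points of $S\cap\operatorname{supp}T_\pi$ at which $V_\pi h=0$ for every smooth $h$ vanishing on $S$. It is closed in $S$. Applying Lemma 1 to both expressions for $T$ gives
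$$S=\bigcup_{\pi(j)=j,\ \rho(j)\ne j}S_\pi\cap S_\rho.$$
This is a finite union of closed sets. So for some such $\pi,\rho$ and some open $U\subset\Omega$,
$$\emptyset\ne S\cap U\subset S_\pi\cap S_\rho.$$
If a smooth $h$ vanishes on $S\cap U$, then so do $V_\pi h$ and $V_\rho h$, as one sees by multiplying $h$ by cutoffs supported in $U$. This property can be iterated. Put
$$C_b=(H_{\pi(b)}^{-1}-H_{\rho(b)}^{-1})',\qquad D_b=(X_{\pi(b)}-X_{\rho(b)})'.$$
By (4), each coordinate of $\sum_bC_bt_b$ vanishes on $S\cap U$. The field $V_\pi-V_\rho=\sum_b(D_bt_b)\cdot\nabla_{t_b}$ contains no $\tau$-derivative. Applying it $m$ times gives
$$\sum_bC_bD_b^{\,m}t_b=0\quad\text{on }S\cap U,\qquad m=0,1,2,\dots$$

Fix a point of $S\cap U$. Let $q$ be the product of the characteristic polynomials of the $D_b$, $b\ne j$, at that point. By the Cayley–Hamilton theorem,
$$C_j\,q(D_j)\,t_j=0.$$
We have $\pi(j)=j$, $\rho(j)\ne j$, and $\pi(b)\ne j$ for $b\ne j$. Condition (I) therefore makes both $C_j$ and $q(D_j)$ invertible. So $t_j=0$, a contradiction.

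**Step 4: conclusion.** Let $A=\sum_{\pi(j)=j}f_\pi$. Integrate $A$ against a test function of all variables other than $u_j$. The result is a bounded function of $u_j$ whose Fourier transform is supported at the origin. It is a polynomial, and hence constant. So $A$ does not depend on $u_j$, up to a null set.

The integral of $A$ against $w(u_j)\,du_j\prod_{b\ne j}F(du_b)$ equals $(N-1)!\,\mathbb Ef$, where $\xi_j$ has density $w$ and the other errors have law $F$. For almost every $(\gamma,\tau)$, it is unchanged when $w$ is replaced by the density of $F$, and it is then zero. By continuity, it is zero for all $\gamma$ along the whole segment. By density and continuity, it is zero for all $\delta\in\Delta$. Since $w$ is arbitrary, $Y_j$ may have any density.

Integrating $\phi$ against a fixed density in $y_j$ thus gives an exact test for the model without unit $j$. Isolated units remain isolated in that model, so the main assertion follows by induction. Part (a) is a special case. In case (b), $f$ integrates to zero against every product density, so $f=0$ almost everywhere. ∎

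### B.2 Proof of Theorem 2

Suppose (1) fails for all admissible indices, and let $j$ be treated. No function $\log(\sigma_j\sigma_l/\sigma_i\sigma_k)$ with $i,k\ne j$ is identically zero. None is constant either, since each tends to zero along a sequence. By analyticity, these functions and their gradients are all nonzero on a dense open set. Taking $l=i$ shows that $\sigma_j\ne\sigma_k$ there. Any direction orthogonal to none of the gradients then satisfies (I). So all treated units are isolated, and Theorem 1(a) applies.

Conversely, suppose (1) holds. Let $e\ne0$ be a possible value of $a_j$, and write $W_b=e'Y_b$ for each unit $b$. If $\sigma_j\equiv\sigma_b$ for some $b\ne j$, put $D=\mathbf 1\{W_j>W_b\}-1/2$. Otherwise $k\ne l$ in (1), and we put
$$D=\mathbf 1\{W_j>W_i\}-\mathbf 1\{W_k>W_l\}.$$
In both cases $\mathbb ED=0$ under the null. In the second, this is because $\gamma$ cancels and $\sigma_j/\sigma_i=\sigma_k/\sigma_l$. So $\alpha+\min(\alpha,1-\alpha)D$ is an exact test. For normal $F$, with $a_j=e$ and no other effects, $\mathbb ED>0$. ∎

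### B.3 Proof of Theorem 3

**Step 1: parametrization.** Put $v_i=1-\underline z/Z_i$, which lies in a fixed compact subset of $[0,1)$. The variance is proportional to $1-\lambda v_i$ for some $\lambda\in[0,1]$. Define
$$\sigma_v(\lambda)=\sqrt{1-\lambda v},\qquad\kappa_v(\lambda)=\frac v{1+\sigma_v(\lambda)}.$$
Since $1-\sigma_v=\lambda\kappa_v$, an affine change of the errors writes the untreated outcomes as
$$Y_i=\sigma_{v_i}(\lambda)\xi_i+b\,\kappa_{v_i}(\lambda),\qquad b=\lambda\gamma.$$
The new $\xi_i$ are iid with a density. Let $\theta=(b,\lambda)$, which has dimension $p=d+1$ and true value $\theta_0$. Put $R_i(\theta)=(Y_i-b\kappa_{v_i})/\sigma_{v_i}$. Both $\kappa_v/\sigma_v$ and $\partial_\lambda\log\sigma_v$ are strictly monotone in $v$.

Let $\psi(x)=(x,1)/\sqrt{1+x'x}$. It is bounded and holomorphic on the set $|\operatorname{Im}x|<(1+|\operatorname{Re}x|)/2$, because $\operatorname{Re}(1+x'x)\ge(1+|\operatorname{Re}x|^2)/2$ there. Let $\mathcal G$ be the countable set of polynomials with rational coefficients in the coordinates of $\psi(y_1),\dots,\psi(y_{N_1})$.

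**Step 2: cells and blocks.** Form as many disjoint cells of $N_1+2$ controls as possible from the second half, and let $n$ be their number. Cell $q$ contains the $q$-th smallest control $i^-$, the $q$-th largest control $i^+$, and others $i_1,\dots,i_{N_1}$. For $g\in\mathcal G$, define
$$m_q(\theta)=\psi(R_{i^+}(\theta))-\psi(R_{i^-}(\theta)),\qquad G_q(\theta)=g\big((\sigma_{v_j}R_{i_j}(\theta)+b\kappa_{v_j})_{j\le N_1}\big).$$
Then
$$\mathbb Em_q(\theta_0)=0,\qquad\mathbb EG_q(\theta_0)=\mathbb Eg,\tag{5}$$
where $\mathbb Eg$ is the null mean of $g(Y_1,\dots,Y_{N_1})$.

Order the cells at random. The first $\lfloor n/2\rfloor$ form the *pilot*. The next ones form blocks $0,\dots,L$, where $L=\lfloor n/\log^3n\rfloor$. Block $l\ge1$ has $n_l=\lceil n/(l\log^2n)\rceil$ cells, and $n_0=n_1$. The blocks use $o(n)$ cells in total. Bars with subscript $P$ or $l$ denote means over the pilot or block $l$.

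Let $\mathcal C$ be the set of $\theta\in\mathbb R^d\times[0,1]$ such that, for every coordinate $k$, interval $I$ and real $x$,
$$\Big|\sum_{i\text{ in pilot}:\,v_i\in I}\big(\mathbf 1\{R_{ik}(\theta)\le x\}-\hat F_k(x;\theta)\big)\Big|\le\frac n{\log n}.$$
Here $\hat F_k$ is the empirical distribution function of all the pilot residuals $R_{ik}(\theta)$. An empirical distribution function of $m$ iid draws has uniform error above $s$ with probability at most $2e^{-2ms^2}$ (Massart, 1990). A union bound over the $O(n^2)$ relevant intervals gives
$$\mathbb P(\theta_0\notin\mathcal C)\le Cn^2e^{-cn/\log^2n}.\tag{6}$$

**Step 3: the test.** A *candidate* consists of:

- a function $g\in\mathcal G$ and a rational $\epsilon>0$ with $\epsilon\le g\le1-\epsilon$;
- a rational $p\times p$ matrix $Q$;
- a closed complex polydisc $\mathcal D$ with rational center $\tilde\theta\in\mathbb R^d\times[0,1]$ and rational radius $r$.

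We require $m_q$ and $G_q$ to be holomorphic and bounded on the polydisc of radius $2r$, uniformly in the data and the sizes. This holds for small $r$, locally uniformly in $\tilde\theta$. Indeed, each argument of $\psi$ has the form $\varrho Y_i+\mu$, where $|\arg\varrho|$ and $|\operatorname{Im}\mu|$ are $O(r)$ and $\mu$ is bounded. It therefore lies in the set described in Step 1.

Write $\|\cdot\|$ for the supremum over $\mathcal D$ and over coordinates. A candidate *passes* if
$$\mathcal C\subset\mathcal D,\qquad\|\bar G_P-\alpha\|\le\frac\epsilon8,\qquad\|\theta-\tilde\theta-Q\bar m_P(\theta)\|\le\frac r{16p}.\tag{7}$$

For holomorphic $f$, replacing one coordinate at a time by that of $\tilde\theta$ gives
$$f(\theta)-f(\tilde\theta)=\sum_{k=1}^p(\theta_k-\tilde\theta_k)\,\Delta_kf(\theta).\tag{8}$$
The divided differences $\Delta_kf$ are holomorphic, and $\|\Delta_kf\|\le2\|f\|/r$ by the maximum principle. Define
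$$f_0=\bar G_0-\alpha,\qquad f_l(\theta)=\sum_{k=1}^p\big(\theta-\tilde\theta-Q\bar m_l(\theta)\big)_k\,\Delta_kf_{l-1}(\theta).$$
Call $l$ a *violation* if $\|f_l\|>2^{-l}\epsilon/4$. Let $\tau$ be the first violation, or $L$ if there is none. Set
$$\phi^\circ=g(Y_1,\dots,Y_{N_1})-\sum_{l<\tau}f_l(\tilde\theta).$$
The sum is real and at most $\epsilon/2$ in absolute value, so $\phi^\circ\in[0,1]$.

Enumerate the candidates. Among the first $J$, use a passing one that minimizes the score $\epsilon+\int|g-\tilde\phi|\,d\Phi$, where $\Phi$ is the standard normal law on the treated outcomes. If none passes, set $\phi^\circ=\alpha$. We choose $J$ below.

**Step 4: size.** Fix a candidate. In this step, constants may depend on it, but not on $(\gamma,\delta,F)$ or the control sizes.

Condition on the first half, the random order and the pilot data. These determine which candidate is used. If $\theta_0\in\mathcal D$, then (5) and (8) give
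$$\mathbb E[f_l(\theta_0)\mid\text{earlier blocks}]=f_{l-1}(\theta_0)-f_{l-1}(\tilde\theta).$$
So $\sum_{s<l}f_s(\tilde\theta)+f_l(\theta_0)$ is a martingale with mean $\mathbb Eg-\alpha$. By optional stopping, conditionally,
$$\mathbb E\phi^\circ-\alpha=\mathbb Ef_\tau(\theta_0).\tag{9}$$
We always have $\|f_\tau\|\le C$, and $\|f_\tau\|\le2^{-L}$ if there is no violation.

To bound the probability of a violation, condition instead on all the data and use only the random order. Call block $l$ *good* if
$$\|\bar G_l-\bar G_P\|\le\epsilon/8,\qquad\|Q(\bar m_l-\bar m_P)\|\le r/(16p).$$
By Cauchy's estimates, the cell functions are uniformly Lipschitz on $\mathcal D$, so a finite net controls these norms. The mean of $m$ draws without replacement from a bounded list deviates from the list mean by a fixed amount with probability at most $2e^{-cm}$ (Hoeffding, 1963).

Outside an event of probability $Ce^{-cn}$, the pilot and non-pilot means thus differ by less than half of the tolerances above. The blocks remove only $o(n)$ cells. Hence, for large $n$, block $l$ is bad with probability at most $Ce^{-cn_l}$, given the pilot and the earlier blocks.

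Suppose the candidate passes. A good block 0 gives $\|f_0\|\le\epsilon/4$. A good block $l\ge1$ gives $\|f_l\|\le\|f_{l-1}\|/4$, and a bad one gives $\|f_l\|\le C\|f_{l-1}\|$. If block 0 is good, a violation at $l$ therefore requires at least $c'l$ bad blocks among $1,\dots,l$. For large $n$, this has probability at most
$$2^l(Ce^{-cn_l})^{c'l}\le e^{-c''n/\log^2n},$$
since $n_l\ge\log n$ and $ln_l\ge n/\log^2n$.

Summing over $l$ and using (6) and (9), the candidate contributes at most $Ce^{-cn/\log^3n}$ to $|\mathbb E\phi^\circ-\alpha|$. This is $o(e_N)$, where $e_N=\frac12\exp(-N_0/\log^4N_0)$. We may thus let $J\to\infty$ slowly enough, starting from $J=0$, that $|\mathbb E\phi^\circ-\alpha|\le e_N$ for every $N_0$. The test $\phi=\alpha\phi^\circ/(\alpha+e_N)$ satisfies (a).

**Step 5: $\mathcal C$ shrinks to $\theta_0$.** Assume the conditions of (b), and let $\nu$ be the limit law of the $v_i$. We have $R_i(\theta)=\varrho_{v_i}\xi_i+\mu_{v_i}$, where
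$$\varrho_v=\frac{\sigma_v(\lambda_0)}{\sigma_v(\lambda)},\qquad\mu_v=\frac{b_0\kappa_v(\lambda_0)-b\kappa_v(\lambda)}{\sigma_v(\lambda)}.$$
Take support points $v\ne v'$ of $\nu$, and intervals of radius $s$ around them. Each contains a positive limiting fraction of the pilot. So, uniformly over $\theta\in\mathcal C$, the empirical distribution functions of $R_{ik}(\theta)$ on the two intervals differ by $o_p(1)$.

Let $x$ be a support point of $\xi_{ik}$. On each interval, $\varrho x+\mu_k$ varies by at most $Cs(1+|b|)$. Since $\mathbb P(\xi_{ik}\le x-s)<\mathbb P(\xi_{ik}\le x+s)$, the closeness of the two distribution functions forces
$$|(\varrho_v-\varrho_{v'})x+\mu_{v,k}-\mu_{v',k}|\le Cs(1+|b|)$$
for all $\theta\in\mathcal C$, with probability tending to one. Two support points per coordinate give the same bound, with a new $C$, for $|\varrho_v-\varrho_{v'}|+|\mu_v-\mu_{v'}|$.

By the monotonicity in Step 1,
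$$|\varrho_v-\varrho_{v'}|\ge c|\lambda-\lambda_0|,\qquad|\mu_v-\mu_{v'}|\ge c|b-b_0|-C|\lambda-\lambda_0|.$$
Thus $|\theta-\theta_0|\le Cs(1+|\theta-\theta_0|)$. The constants do not depend on $s$, so $\sup_{\theta\in\mathcal C}|\theta-\theta_0|\to_p0$.

**Step 6: power.** On a complex neighborhood of $\theta_0$, $\bar m_P$ converges uniformly in probability to a holomorphic function $m$ with $m(\theta_0)=0$. This follows from the law of large numbers and equicontinuity.

The derivative of $\psi$ at $x$ in the direction $w+cx$ is $P(x)(w,-c)$, where
$$P(x)=\frac{I-\psi(x)\psi(x)'}{\sqrt{1+x'x}}.$$
The matrix $\mathbb EP(\xi_i)$ is positive definite. The Jacobian of $m$ at $\theta_0$ is this matrix times a triangular matrix. Up to sign, the diagonal entries of the latter are the differences in the means of $\kappa_v/\sigma_v$ and of $\partial_\lambda\log\sigma_v$ between the upper and lower $1/(N_1+2)$ fractions of $\nu$. They are nonzero because $\nu$ is nondegenerate. So the Jacobian is invertible.

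Fix $s\in(0,1)$. The function $\alpha+(1-s)(\chi-\alpha)$ has null mean $\alpha$ and takes values in $[2\epsilon,1-2\epsilon]$ for a rational $\epsilon\in(0,s)$. Approximate it, in $L^1$ of both $\Phi$ and the null law, by a continuous function with the same bounds that is constant outside a compact set. The Stone–Weierstrass theorem then gives $g\in\mathcal G$ with
$$\epsilon\le g\le1-\epsilon,\qquad|\mathbb Eg-\alpha|<\epsilon/16,\qquad\int|g-\chi|\,d\Phi<2s.$$
Choose $Q$ close to the inverse Jacobian, then $r$ small, and then $\tilde\theta$ with $|\tilde\theta-\theta_0|/r$ small. By Step 5, (5) and equicontinuity, this fixed candidate satisfies (7) with probability tending to one. Its score is at most $3s+o_p(1)$.

Since $J\to\infty$, the selected score tends to zero in probability. Hence $\int|\phi-\chi|\,d\Phi\to_p0$. Under any fixed effects, the treated outcomes have a fixed density and are independent of the controls. This proves (b). ∎

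### B.4 Proof of Theorem 4

Fix $\gamma$ and $F$, and let $x_i$ be as in (2). By continuity, it suffices to consider a $\delta$ at which
$$x_i-x_1\ne x_l-x_2\quad\text{for all }(i,l)\ne(1,2).\tag{10}$$
Such points are dense. For $i\ne1$ this follows from Appendix A, and for $i=1$ from $Z_l\ne Z_2$.

Choose $e_1,e_2$ with $M_1e_1=M_2e_2=\bar a$. For $i\ne l$, let $A_{il}(z_1,z_2)$ be the rejection probability when $z_1e_1$ is added to $Y_i$ and $z_2e_2$ to $Y_l$ under the null.

Mix $F$ with its translates by $u_1e_1$ and $u_2e_2$, giving the translates weights $\epsilon_1,\epsilon_2\in[0,1/2]$. The null rejection probability is a polynomial of degree at most $N$ in $(\epsilon_1,\epsilon_2)$, and it lies within $\eta$ of $\alpha$. Its mixed derivative at the origin is
$$\Gamma=\sum_{i\ne l}\big[A_{il}(\sigma_iu_1,\sigma_lu_2)-A_{il}(\sigma_iu_1,0)-A_{il}(0,\sigma_lu_2)+A_{il}(0,0)\big].$$
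Markov's inequality for polynomials states that $\sup|q'|\le4N^2\sup|q|$ on $[0,1/2]$ when $q$ has degree at most $N$. Applying it in each variable gives $|\Gamma|\le16N^4\eta$, for all $u_1,u_2$ and all scale parameters.

Now draw $\delta_1$ uniformly from a short interval around its chosen value, and draw $U$ independently and uniformly from $[1,2]$. For $s\in\{0,1\}$ and $R>0$, put
$$u_1=RU/\sigma_1,\qquad u_2=(s-RU)/\sigma_2.$$
The functions $A_{il}$ themselves depend on $\delta_1$. Freeze them at the chosen value, keeping their arguments random. By continuity in total variation, this changes $\Gamma$ by an amount that vanishes with the length of the interval, uniformly in $R$.

The term $A_{12}(\sigma_1u_1,\sigma_2u_2)=A_{12}(RU,s-RU)$ is the rejection probability when the target equals $s\bar a$. For $(i,l)\ne(1,2)$, the arguments of $A_{il}$, divided by $R$, are
$$\big(U\sigma_i/\sigma_1,\ (s/R-U)\sigma_l/\sigma_2\big).$$
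For $s=0$, this is a diffeomorphic image of $(U,\delta_1)$, because (10) makes the ratio of the coordinates strictly monotone in $\delta_1$, with nonzero derivative. As $R\to\infty$, the map for $s=1$ converges to this one in $C^1$. By change of variables, the total-variation distance between the two laws tends to zero.

The terms with a zero argument either do not depend on $s$, or depend on it only through a shift of $U$ by $s/R$. So every term of $\mathbb E\Gamma$ other than $A_{12}(RU,s-RU)$ differs by $o(1)$ between $s=0$ and $s=1$.

Let $R\to\infty$, and then shrink the interval. The rejection probabilities at targets $\bar a$ and $0$ differ by at most $32N^4\eta$. The latter is within $\eta$ of $\alpha$, which proves the theorem. ∎
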